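# Scrambling quantum circuits are noisy kernel machines for every optimizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a deep *parameterized quantum circuit* (PQC) is given enough measurements to be trained. What does it learn? We answer this question for data re-uploading circuits on $n$ qubits whose layers are separated by fixed Haar-random blocks. For every adaptive optimizer that uses up to $4^{(1-\delta)n}$ shots, far beyond the barren plateau scale $2^n$, the trained model is a kernel predictor plus independent Gaussian noise. The kernel is fixed by the encoding, and no linearization in the parameters is involved. This gives an asymptotically exact formula for the expected risk and shows that these circuits learn no features. It also yields an optimizer-independent double descent curve, valid at every finite output scale and attained in an explicit range. With $p$ parameters, $N$ samples and $K$ outputs, the curve peaks at $p=NK$. For a large output scale $c$, the lowest achievable peak has height of order $c$.

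---

Much of the interest in *quantum machine learning* rests on the hope that training a deep circuit can discover a useful representation of the data. Structured data re-uploading circuits [1] can indeed learn some tasks from exponentially fewer samples than kernel methods [2]. For unstructured circuits, the discussion usually ends at trainability, because with too few measurements the optimizer receives no signal [3, 4].

Kempkes et al. [5] proposed to grant trainability and ask about generalization. Under several assumptions, mostly spectral, they showed that two bounds on the expected risk peak when the number of parameters equals the number of samples. They conjectured a peak at $p=NK$ for $K$ outputs and observed it in simulations with strongly rescaled outputs. They left open when overparameterization improves the risk, and what the rescaling does.

Existing theory does not settle these questions. Double descent is understood for quantum kernel methods [6, 7], and algorithm-independent lower bounds are known for linear models [8, 9]. Trained wide circuits are known to be Gaussian processes in the *lazy* regime, where the model is effectively linear in its parameters [10, 11]. The Gaussian and Wishart limits of deep circuits [12, 13] describe parameters chosen independently of the circuit's randomness, which trained parameters are not. Analyses beyond the lazy regime describe the training error of particular gradient dynamics [14, 15]. Ref. [16] gives an optimizer-independent failure result for very high-dimensional inputs on few qubits.

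In this work, we determine the law of the trained model for scrambling circuits, for all optimizers at once. The parameters may move arbitrarily far, and we assume nothing about Hessians, convergence or the data distribution. We then use this law to find the smallest risk compatible with fitting the training set.

## Preliminaries

We are given a training set $S=\{(x_i,y_i)\}_{i=1}^N$ with labels in $\mathbb R^K$. The expected risk of a predictor is $\mathcal L(f)=\frac12\mathbb E_{(x,y)}|f(x)-y|^2$.

A *scrambling PQC* on $n$ qubits is
$$
U(x,\vartheta)=W_{2L}V_L(\vartheta)\,W_{2L-1}U_L(x)\cdots W_2V_1(\vartheta)\,W_1U_1(x)\,W_0 . \tag{1}
$$
The encoding layers $U_\ell(x)$ are arbitrary. Each $V_\ell(\vartheta)$ consists of single-qubit Pauli rotations $e^{-i\vartheta_jP_j/2}$ on distinct qubits, and each of the $p$ parameters occurs once. The blocks $W_j$ are drawn independently from the Haar measure and then frozen, as in the partially trainable ansatz of Ref. [17]. They absorb any independent initialization, so training starts at $\vartheta=0$.

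For distinct non-identity Pauli observables $O_1,\dots,O_K$, set
$$
F(x,\vartheta,k)=2^{n/2}\langle 0|U^\dagger O_kU|0\rangle,\qquad [f_\vartheta(x)]_k=c\,\big(F(x,\vartheta,k)-F(x,0,k)\big). \tag{2}
$$
The factor $2^{n/2}$ makes $F$ of order one, and $c>0$ is the *output scale*. Subtracting the untrained output makes the model start from zero. The *uncentered* model omits this subtraction.

A *learner* runs the circuit $M$ times. Before each run it chooses a training input, a parameter vector and one observable $O_k$, using $S$ and all earlier outcomes. It then receives one outcome $\pm1$. Finally it returns parameters $\hat\vartheta$. Its classical computation is unrestricted, but it is not given a description of the blocks. This covers parameter-shift gradient descent, Adam, Newton methods and gradient-free methods, with any loss, regularizer or stopping rule.

Two functions govern the results:
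$$
\kappa(x,x')=\prod_{\ell=1}^L\big|2^{-n}\operatorname{Tr}U_\ell(x)^\dagger U_\ell(x')\big|^2,\qquad \xi(\vartheta)=\prod_{j=1}^p\cos^2\frac{\vartheta_j}{2}. \tag{3}
$$
For angle encodings, $\kappa$ is a product of cosines and is classically computable. Put $\omega(\vartheta)=2-2\xi(\vartheta)$ for the centered model and $\omega\equiv1$ for the uncentered one.

Let $\Sigma=(\kappa(x_i,x_j))_{ij}$. When $\Sigma$ is invertible, define
$$
w(x)=\Sigma^{-1}\big(\kappa(x_i,x)\big)_{i},\qquad v(x)=1-w(x)^\intercal\Sigma\, w(x),\qquad \bar v=\mathbb E_x\,v(x).
$$
The kernel interpolant of the fitted values is $\bar f(x)=\sum_iw_i(x)f_{\hat\vartheta}(x_i)$.

## Generalization behavior of trained PQCs

**Theorem 1 (Law of the trained model – informal).** *Let the problem sizes, $c$ and $\|\Sigma^{-1}\|$ be subexponential in $n$, and let $M\le4^{(1-\delta)n}$ with $0<\delta\le\frac12$. For every learner,*
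$$
f_{\hat\vartheta}(x)\approx\bar f(x)+c\sqrt{v(x)\,\omega(\hat\vartheta)}\;\mathcal N(0,\mathbb I_K),
$$
*where the Gaussian is independent of the measurement record. Averaged over blocks and outcomes,*
$$
\mathbb E\,\mathcal L(f_{\hat\vartheta})=\mathbb E\,\mathcal L(\bar f)+\tfrac12Kc^2\,\bar v\;\mathbb E\,\omega(\hat\vartheta)\pm2^{-\delta n+o(n)}. \tag{4}
$$

The formal version, Theorem B.5, is non-asymptotic. For problems of polynomial size, $n=O(\log N)$ qubits already make its error small.

Training therefore affects the risk only through the fitted values and the distance from initialization. Distance adds noise and never adds signal. In particular, the circuit cannot get closer to the target than the span of $\kappa(\cdot,x_1),\dots,\kappa(\cdot,x_N)$, a space that does not depend on the labels (Corollary B.6). It needs $\Omega(2^d)$ samples to learn a $d$-bit parity, for which Gaussian elimination needs $O(d)$. Conversely, an overparameterized circuit can reproduce every bounded-norm predictor in this span (Corollary C.4).

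The mechanism is that the covariance of $F$ factorizes as $\kappa(x,x')\,\xi(\vartheta-\vartheta')$. For a Gaussian field with such a covariance, the interpolation residual in $x$ is independent of the training values at *all* $\vartheta$, a fact familiar from multi-task regression [18]. A circuit is not a Gaussian field, and an adaptive learner might exploit the difference. We rule this out by integrating by parts against the likelihood of the entire measurement record. This step builds on Stein's method for Laplace eigenfunctions [19]. The error term turns out to be a martingale in the number of shots, which is why the result extends to nearly $4^n$ shots.

## Double descent behavior at finite output scale

By Eq. (4), the remaining question is how far the centered model must move to fit the data. Let $p/(NK)\to\gamma$. Let $\sigma$ be the root-mean-square label, measured in the norm defined by $\Sigma^{-1}$, and put $s=\sigma/c$. The lazy regime is the limit $s\to0$. We keep $s$ fixed.

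Call a learner *fitting* if its training residual is asymptotically at most a fraction $\sqrt{(1-\gamma)_+}$ of the label norm. For $\gamma\ge1$ this means approximate interpolation. For $\gamma<1$ it is the accuracy of least squares with $p$ generic features. Write $\Omega(t)=2(1-e^{-t/2})$, and let $t_*$ be the smallest $t\ge0$ with
$$
\sqrt{s^2+\Omega(t)}\;\le\;\sqrt{\gamma t}+s\sqrt{(1-\gamma)_+}\,. \tag{5}
$$

**Theorem 2 (Double descent for every optimizer – informal).** *Every fitting learner has $\mathbb E\,\omega(\hat\vartheta)\ge\Omega(t_*)-o(1)$. For every $s$ and $K$, this curve rises up to $p=NK$ and falls afterwards. It is attained with $2^{(1+o(1))n}$ shots whenever $t_*\le(1-t_*)(s^2+\Omega(t_*))$.*

The formal statements are Theorem C.1 and Corollary C.2. For large $c/\sigma$, the least achievable value of the second term of Eq. (4) is, to leading order,
$$
\frac{K\bar v}{2}\times
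\begin{cases}
\sigma^2\gamma/(1-\gamma), & \gamma<1,\\
\text{between }2\sigma c\text{ and }2\sqrt2\,\sigma c, & \gamma=1,\\
\sigma^2/(\gamma-1), & \gamma>1.
\end{cases} \tag{6}
$$
The outer branches are the variance terms of linear regression [20]. The nonlinearity of the circuit replaces their pole by a peak whose height is proportional to the output scale.

The picture is especially simple for the usual angle encoding, repeated in every layer, with inputs of dimension at least five (Corollary C.3). Then
$$
\mathbb E\,\mathcal L(f_{\hat\vartheta})=\tfrac K2\big(\sigma^2+c^2\,\mathbb E\,\omega(\hat\vartheta)\big)+o(1),
$$
so the curve above describes the full risk. The second descent is real, but it ends at $K\sigma^2/2$, the risk of predicting zero.

## Discussion

For scrambling PQCs, these results answer the questions raised in Ref. [5]. The risk itself displays double descent, with threshold $p=NK$ for every $K$. The output scale sets the height of the peak. Additional parameters help by shortening the distance needed to fit the data, and the best they can deliver is a kernel method. Without centering, $\omega\equiv1$ and the noise term has no peak.

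The results have limits. They rely on the Haar blocks and on $2^n$ being much larger than $p$, so they do not cover the eight-qubit circuits simulated in Ref. [5]. The learner measures only the readout observables, and only on training inputs. The optimal learner is an algorithm of Montanari and Subag [21] applied to a measured Taylor expansion, and we do not claim that gradient descent attains the optimum. We have not determined the constant at the peak, nor whether the shot bound $4^n$ is sharp.

The proof also indicates where feature learning has to come from. A design that breaks the factorization of the covariance escapes the argument. Candidates include structured entanglers and gates that depend jointly on data and parameters.

---

# Supplementary Material

## Appendix A: Framework

Write $D=2^n$ and $\operatorname{tr}=\operatorname{Tr}/D$. The training set is fixed, $X$ is the set of its inputs, and $\mu$ is the distribution of test inputs. Unmarked expectations are over blocks and outcomes, and $\|\cdot\|_2$ is the corresponding $L^2$ norm. The letter $C$ denotes an absolute constant. In Appendices C–E it may also depend on fixed quantities such as $\gamma$ and $s$.

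An *index* is a triple $a=(x,\vartheta,k)$. The state $\psi=W_0|0\rangle$ is uniform on the unit sphere of $\mathbb C^D$, and
$$
F_a=\sqrt D\,e_a,\qquad e_a=\langle\psi|A_a|\psi\rangle ,
$$
where $A_a$ is $O_k$ conjugated by the rest of the circuit. This operator is independent of $\psi$, traceless and of norm one. It is $1$-Lipschitz in $\vartheta$, from the $\ell^1$ norm to the operator norm. Define the positive semidefinite kernel
$$
\mathcal C(a,a')=\delta_{kk'}\,\kappa(x,x')\,\xi(\vartheta-\vartheta').
$$

By conditioning on its internal randomness, we may take the learner to be deterministic. Its record is $b\in\{\pm1\}^M$. Its $j$-th index $a_j$ has its input in $X$ and depends on $b_1,\dots,b_{j-1}$. Its output is $\hat\vartheta(b)$. Given the blocks, the record has probability
$$
\pi_b=\prod_{j=1}^M\frac{1+b_je_{a_j}}2 .
$$

The error parameter is
$$
\varepsilon=\frac{h\sqrt{L(M+D)}}{D},\qquad h=p\log(DpNK).
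$$
We assume $\varepsilon\le1$. This implies $h\le\sqrt D$ and $M\le CD^2$. We fix a $D^{-2}$-net of the parameter torus in $\ell^1$, with at most $e^{Ch}$ points.

## Appendix B: Expected risk after training

For smooth functions $u,u'$ of $\psi$, define the bilinear form $\Gamma(u,u')=\langle\nabla u,\nabla u'\rangle/(4D)$, where $\nabla$ is the spherical gradient. Write $\Gamma_{aa'}=\Gamma(F_a,F_{a'})$.

**Lemma B.1 (Integration by parts).** *For smooth $u$, $\mathbb E_\psi[F_au]=\mathbb E_\psi\Gamma(F_a,u)$. Moreover,*
$$
\Gamma_{aa'}=\operatorname{Re}\langle\psi|A_aA_{a'}|\psi\rangle-e_ae_{a'},\qquad|\Gamma_{aa'}|\le1.
$$

*Proof.* Since $A_a$ is traceless, $e_a$ is a harmonic quadratic form on $\mathbb R^{2D}$. It is therefore an eigenfunction of the spherical Laplacian with eigenvalue $-4D$, and Green's identity gives the first claim. The formula follows from $\nabla e_a=2(A_a\psi-e_a\psi)$. The bound follows from Cauchy–Schwarz and $\Gamma_{aa}=1-e_a^2$. ∎

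For a set $Y$ of inputs, let $\Delta_Y=\sup|\Gamma_{aa'}-\mathcal C(a,a')|$ and $F_Y^*=\sup|F_a|$. The suprema run over all indices with inputs in $Y$.

**Lemma B.2 (Uniform factorization).** *If $|Y|\le N+1$, then*
$$
\|\Delta_Y\|_2\le C\sqrt{Lh/D},\qquad\|F^*_Y\|_2\le C\sqrt h,\qquad \mathbb P\big(F_Y^*>\sqrt D/2\big)\le e^{Ch-D/C}.
$$

*Proof.* We first compute the mean of $\Gamma_{aa'}$. Let $B,B'$ be random traceless operators whose joint law is invariant under simultaneous unitary conjugation. Then $\mathbb E[B\otimes B']$ is a combination of $\mathbb I$ and $\mathrm{SWAP}$. Taking traces against these two operators gives
$$
\mathbb E[B\otimes B']=\mathbb E[\operatorname{tr}BB']\;\frac{D\,\mathrm{SWAP}-\mathbb I}{D^2-1}.
$$
Hence, for fixed unitaries $T,T'$,
$$
\mathbb E\operatorname{tr}\big(T^\dagger BT\,T'^\dagger B'T'\big)=\mathbb E[\operatorname{tr}BB']\;\frac{|\operatorname{Tr}T^\dagger T'|^2-1}{D^2-1}.
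$$
The last factor lies in $[-1,1]$ and is within $1/(D^2-1)$ of $|\operatorname{tr}T^\dagger T'|^2$.

Apply this identity to the $2L$ layers in turn, starting from $\operatorname{tr}O_kO_{k'}=\delta_{kk'}$. Each Haar block supplies the invariance needed for the next layer. We obtain
$$
|\mathbb E\operatorname{tr}A_aA_{a'}-\mathcal C(a,a')|\le 2L/(D^2-1).
$$
Also $|\mathbb E\,e_ae_{a'}|\le1/(D+1)$, because $\mathbb E\,e_a^2=1/(D+1)$. Thus $|\mathbb E\Gamma_{aa'}-\mathcal C(a,a')|\le\min(2,CL/D)\le C\sqrt{L/D}$.

We next use concentration of measure [22, Corollary 17]. If a real function of independent Haar unitaries is $\lambda$-Lipschitz for the $\ell^2$ sum of Hilbert–Schmidt distances, it deviates from its mean by more than $u$ with probability at most $2e^{-Du^2/(C\lambda^2)}$.

The function $\Gamma_{aa'}$ is $8$-Lipschitz in each block, so we may take $\lambda=8\sqrt{2L+1}$. Given the other blocks, $e_a$ has mean zero and is $2$-Lipschitz in $W_0$. Take a union bound over the at most $e^{Ch}$ pairs of indices with parameters in the net. Moving off the net changes $e_a$ by at most $D^{-2}$ and $\Gamma-\mathcal C$ by at most $6D^{-2}$. All three claims follow. ∎

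The next lemma controls adaptivity. Almost surely $|e_a|<1$ for all of the finitely many indices that the learner can query. Define
$$
\zeta_j=\frac{b_j}{\sqrt D\,(1+b_je_{a_j})},\qquad H_x=\sup_{a=(x,\vartheta,k)}\Big|\sum_{j=1}^M\big(\Gamma_{aa_j}-\mathcal C(a,a_j)\big)\zeta_j\Big| ,
$$
where the supremum is over $\vartheta$ and $k$.

**Lemma B.3 (Martingale bound).** *Let $W$ denote all blocks. For every input $x$, $\big\|\mathbb E[H_x\mid W]\big\|_2\le C\varepsilon$.*

*Proof.* Given $W$ and the earlier outcomes, $b_j=\pm1$ with probabilities $(1\pm e_{a_j})/2$. So $\zeta_j$ has conditional mean zero, and $|\zeta_j|$ has conditional mean $D^{-1/2}$. For fixed $a$ and $W$, the sum is therefore a martingale.

Put $Y=X\cup\{x\}$. If $F_Y^*\le\sqrt D/2$, the increments are at most $2\Delta_Y/\sqrt D$. The Azuma–Hoeffding inequality and a union bound over the net give
$$
\mathbb E[H_x\mid W]\le C\Delta_Y\sqrt{Mh/D}+3MD^{-5/2},
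$$
where the last term is the discretization error. If $F_Y^*>\sqrt D/2$, we use the trivial bound $\mathbb E[H_x\mid W]\le2M/\sqrt D$. By Lemma B.2, the $L^2$ norm is at most
$$
Ch\sqrt{LM}/D+3MD^{-5/2}+2MD^{-1/2}e^{Ch-D/C}.
$$
Each term is at most $C\varepsilon$, since $M\le CD^2$ and $h\le\sqrt D$. ∎

Let $\nu,\nu'$ be finite signed measures on pairs $(x,k)$, and let $\|\nu\|$ denote total variation. Define
$$
Z_\nu=c^{-1}\!\int[f_{\hat\vartheta}(x)]_k\,d\nu,\qquad\kappa(\nu,\nu')=\iint\delta_{kk'}\kappa(x,x')\,d\nu\,d\nu'.
$$
We call $\nu$ *hidden* if $\kappa(\nu,\delta_{(x_i,k)})=0$ for all $i$ and $k$.

**Lemma B.4 (Stein identity after training).** *Let $\nu$ be hidden and $\nu'$ arbitrary. For each record $b$, let $\phi_b:\mathbb R\to\mathbb C$ be smooth. Let $\phi^*$ be the maximum of $|\phi_b(Z_{\nu'})|$ over all records, which is a function of $W$. Then*
$$
\Big|\mathbb E\big[Z_\nu\,\phi_b(Z_{\nu'})-\kappa(\nu,\nu')\,\omega(\hat\vartheta)\,\phi_b'(Z_{\nu'})\big]\Big|\le C\varepsilon\|\nu\|\Big(\|\phi^*\|_2+\|\nu'\|\max_b\|\phi_b'\|_\infty\Big).
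$$

*Proof.* We have $\mathbb E[Z_\nu\phi_b]=\sum_b\mathbb E_W[Z_\nu\,\phi_b(Z_{\nu'})\,\pi_b]$. In each summand, $\hat\vartheta$ and all $a_j$ are deterministic. Hence $Z_\nu$ is a fixed linear combination of the $F_a$, and Lemma B.1 applies to it. The chain rule gives $\Gamma(Z_\nu,\pi_b)=\pi_b\sum_j\Gamma(Z_\nu,F_{a_j})\zeta_j$. Summing over $b$, we obtain the exact identity
$$
\mathbb E[Z_\nu\phi_b]=\mathbb E\big[\Gamma(Z_\nu,Z_{\nu'})\,\phi_b'\big]+\mathbb E\Big[\phi_b\sum_j\Gamma(Z_\nu,F_{a_j})\,\zeta_j\Big].
$$

In the first term, replacing $\Gamma$ by $\mathcal C$ turns $\Gamma(Z_\nu,Z_{\nu'})$ into $\kappa(\nu,\nu')\,\omega(\hat\vartheta)$. The error is at most $4\iint\Delta_{\{x,x'\}}\,d|\nu|\,d|\nu'|$. By Lemma B.2, its mean is at most $C\varepsilon\|\nu\|\|\nu'\|$.

In the second term, the contribution of $\mathcal C$ vanishes. Indeed, if $a_j=(x_i,\vartheta',k')$, then for every $\vartheta$,
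$$
\int\mathcal C\big((x,\vartheta,k),a_j\big)\,d\nu=\xi(\vartheta-\vartheta')\,\kappa(\nu,\delta_{(x_i,k')})=0 .
$$
The sum over $j$ is therefore at most $2\int H_x\,d|\nu|$ in absolute value. The supremum in $H_x$ covers the dependence of $\hat\vartheta$ on the whole record. Condition on $W$, bound $|\phi_b|$ by $\phi^*$, and apply Cauchy–Schwarz and Lemma B.3. ∎

**Theorem B.5 (Law of the trained model).** *The following hold for every learner.*

*(a) For every hidden $\nu$,*
$$
\mathbb E\big|\mathbb E[Z_\nu\mid b]\big|\le C\varepsilon\|\nu\|,\qquad
\mathbb E\Big|\mathbb E[e^{iZ_\nu}\mid b]-e^{-\kappa(\nu,\nu)\omega(\hat\vartheta)/2}\Big|\le C\varepsilon\|\nu\|(1+\|\nu\|).
$$

*(b) Let $\Sigma$ be invertible, and put $\Lambda=1+\sqrt{N\|\Sigma^{-1}\|}$. Up to errors of size $C\varepsilon\sqrt h\,(Kc^2\Lambda^2+\mathbb E_y|y|^2)$,*
$$
\mathbb E\|f_{\hat\vartheta}-\bar f\|_{L^2(\mu)}^2=Kc^2\bar v\,\mathbb E\,\omega(\hat\vartheta),\qquad
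\mathbb E\,\mathcal L(f_{\hat\vartheta})=\mathbb E\,\mathcal L(\bar f)+\tfrac12Kc^2\bar v\,\mathbb E\,\omega(\hat\vartheta).
$$

*Proof.* (a) For the first bound, apply Lemma B.4 with $\phi_b$ constant and equal to the sign of $\mathbb E[Z_\nu\mid b]$.

For the second bound, put $\mathsf v_b=\kappa(\nu,\nu)\,\omega(\hat\vartheta(b))$. Take any numbers $|\chi_b|\le1$, and for $u\in[0,1]$ set
$$
\phi_{b,u}(z)=\chi_b\exp\big(iuz-(1-u^2)\mathsf v_b/2\big).
$$
Then $\partial_u\phi_{b,u}=i\,(z\phi_{b,u}-\mathsf v_b\phi_{b,u}')$. Lemma B.4 with $\nu'=\nu$ gives $|\partial_u\mathbb E\,\phi_{b,u}(Z_\nu)|\le C\varepsilon\|\nu\|(1+\|\nu\|)$. Integrate over $u$ and optimize over $\chi$.

(b) Let $\nu'=\sum_iw_i(x)\,\delta_{(x_i,k)}$ and $\nu=\delta_{(x,k)}-\nu'$. By the definition of $w$, the measure $\nu$ is hidden, with $\kappa(\nu,\nu')=0$ and $\kappa(\nu,\nu)=v(x)$. Since $w^\intercal\Sigma w\le1$, both measures have norm at most $\Lambda$. Furthermore,
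$$
[\bar f(x)]_k=cZ_{\nu'},\qquad[f_{\hat\vartheta}(x)-\bar f(x)]_k=cZ_\nu .
$$
Apply Lemma B.4 with $\phi_b(z)=z$ to the pairs $(\nu,\nu)$ and $(\nu,\nu')$. Lemma B.2 gives $\|\phi^*\|_2\le C\Lambda\sqrt h$, so
$$
\big|\mathbb EZ_\nu^2-v(x)\,\mathbb E\,\omega(\hat\vartheta)\big|+\big|\mathbb EZ_\nu Z_{\nu'}\big|\le C\varepsilon\sqrt h\,\Lambda^2 .
$$
Part (a) gives $|\mathbb EZ_\nu|\le C\varepsilon\Lambda$. Expand $(cZ_\nu+cZ_{\nu'}-y_k)^2$, sum over $k$, and average over the test point. ∎

Linear combinations of the measures $\nu$ used in (b) are again hidden. Part (a) therefore gives the Gaussian law in Theorem 1, jointly at any fixed number of test points.

**Corollary B.6 (No feature learning).** *Let $\mathcal T=\{\sum_i\alpha_i\,\kappa(\cdot,x_i):\alpha_i\in\mathbb R^K\}$. For every target $f_*\in L^2(\mu;\mathbb R^K)$ and every learner,*
$$
\mathbb E\|f_{\hat\vartheta}-f_*\|_{L^2(\mu)}\ge\operatorname{dist}(f_*,\mathcal T)-Cc\sqrt K\varepsilon .
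$$
*If $K=1$ and the target is drawn uniformly from $Q$ orthonormal functions, the average of the left side is at least $1-N/Q-Cc\varepsilon$.*

*Proof.* We may assume $f_*\notin\mathcal T$. Let $u$ be the normalized component of $f_*$ orthogonal to $\mathcal T$. The measure $d\nu=u_k(x)\,d\mu(x)$ is hidden, and $\|\nu\|\le\sqrt K$. We have
$$
\|f_{\hat\vartheta}-f_*\|\ge\langle f_*-f_{\hat\vartheta},u\rangle=\operatorname{dist}(f_*,\mathcal T)-cZ_\nu ,
$$
so the first claim follows from Theorem B.5(a).

The second claim is the standard dimension argument for kernels [23]. The space $\mathcal T$ does not depend on the labels and has dimension at most $N$. By Bessel's inequality, the squared distances average to at least $1-N/Q$. Each distance is at most one, so it is at least its own square. ∎

## Appendix C: Double descent behavior at finite output scale

From now on the model is centered and $K$ is fixed. Put $m=NK$. For $u\in\mathbb R^{N\times K}$, write $|u|_\Sigma=|\Sigma^{-1/2}u|$, using the Euclidean norm on $\mathbb R^m$. Let $y$ denote the array of training labels. We consider a sequence of problems with $m\to\infty$ and
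$$
\frac pm\to\gamma\in(0,\infty),\qquad\frac{|y|_\Sigma}{c\sqrt m}\to s\in(0,\infty),\qquad N,\;L,\;\|\Sigma^{-1}\|\le2^{o(n)}. \tag{C1}
$$
A learner is *economical* if it uses at most $2^{(1+o(1))n}$ shots. Define
$$
R(\vartheta)=\frac{|f_\vartheta(X)-y|_\Sigma}{c\sqrt m},\qquad\tau(\vartheta)=-2\log\xi(\vartheta),\qquad r(t)=\sqrt{s^2+\Omega(t)}-\sqrt{\gamma t}.
$$
Then $\omega(\vartheta)=\Omega(\tau(\vartheta))$. A learner is *fitting* if $R(\hat\vartheta)\le s\sqrt{(1-\gamma)_+}+o_{\mathbb P}(1)$.

**Theorem C.1 (Training error versus distance).** *Assume (C1).*

*(a) For all $T,\eta>0$, with probability tending to one, every $\vartheta$ with $\tau(\vartheta)\le T$ satisfies $R(\vartheta)\ge r(\tau(\vartheta))-\eta$.*

*(b) Suppose $t>0$ satisfies*
$$
t\le(1-t)\big(s^2+\Omega(t)\big). \tag{C2}
$$
*Then some economical learner has $\tau(\hat\vartheta)\to t$ and $R(\hat\vartheta)\to r(t)_+$ in probability.*

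*(c) For every $\lambda>2\sqrt2$ there is $s_0>0$ with the following property. If $s\le s_0$ and $\gamma\ge1$, some economical learner has $\tau(\hat\vartheta)\to\lambda s$ and $R(\hat\vartheta)\to0$ in probability.*

Part (a) is proved in Appendix D, and parts (b) and (c) in Appendix E. We first derive the consequences.

**Corollary C.2 (The double descent curve).** *Assume (C1), and let $t_*$ be defined by Eq. (5).*

1. *Every fitting learner has $\liminf\mathbb E\,\omega(\hat\vartheta)\ge\Omega(t_*)$. An economical fitting learner attains this value if $t_*$ satisfies (C2).*
2. *As a function of $\gamma$, $t_*$ is nondecreasing on $(0,1]$ and decreasing on $[1,\infty)$. It tends to zero at both ends, and it satisfies (C2) when $\gamma\ge s^2+3$.*
3. *For fixed $\gamma\ne1$ and $s\to0$, (C2) eventually holds. The ratio $t_*/s^2$ tends to $\gamma/(1-\gamma)$ if $\gamma<1$, and to $1/(\gamma-1)$ if $\gamma>1$.*
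4. *For $\gamma=1+us$ with fixed $u\ge0$ and $s\to0$, we have $t_*/s\to2(\sqrt{1+u^2}-u)$. Condition (C2) eventually holds if $u>2/\sqrt5$.*

*Proof.* On $[0,t_*-\eta]$, the continuous function $r$ exceeds $s\sqrt{(1-\gamma)_+}$ by a positive margin. At $t_*$ the two are equal. Claim 1 follows from Theorem C.1(a) and (b).

Let $\gamma\ge1$. By concavity of $\Omega$, the number $t_*$ is the unique root of $\gamma t=s^2+\Omega(t)$. It decreases in $\gamma$ and is at most $(s^2+2)/\gamma$. Condition (C2) becomes $t_*\le1-1/\gamma$. As $s\to0$, we have $t_*\to0$ and
$$
(\gamma-1)t_*+t_*^2/4+O(t_*^3)=s^2 .
$$
These facts give all claims for $\gamma\ge1$.

Let $\gamma<1$. By Cauchy–Schwarz, $\sqrt{\gamma t}+s\sqrt{1-\gamma}\le\sqrt{s^2+t}$, with equality only at $t_0=s^2\gamma/(1-\gamma)$. Since $\Omega(t)\le t$, we get $t_*\le t_0$. For $t<t_0$, the right side of Eq. (5) decreases when $\gamma$ is increased towards $1$. This proves monotonicity.

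Finally, $\Omega(t)/t\to1$ uniformly on $(0,t_0]$ as $s\to0$. Uniqueness of the equality case then forces $t_*/t_0\to1$. Hence $t_*/(s^2+\Omega(t_*))\to\gamma<1$, which gives (C2). ∎

Claims 3 and 4, together with Theorem C.1(c), yield Eq. (6).

**Corollary C.3 (Angle encoding).** *Fix $d\ge5$ and $c,\delta>0$, and let $U_\ell(x)=\bigotimes_{j\le d}R_X(x^{(j)})$. Let the data be i.i.d., with inputs of bounded density on $[-\pi/2,\pi/2]^d$ and $\mathbb E_y|y|^2=K\sigma^2\in(0,\infty)$. Suppose $p/m\to\gamma\in(0,\infty)$, $L\le p$ and $\log N\ll n\le N^{o(1)}$.*

*Then, in probability over $S$, (C1) holds with $s=\sigma/c$, and every learner with $M\le4^{(1-\delta)n}$ satisfies*
$$
\mathbb E\,\mathcal L(f_{\hat\vartheta})=\tfrac K2\big(\sigma^2+c^2\,\mathbb E\,\omega(\hat\vartheta)\big)+o(1).
$$

*Proof.* On the cube, $\kappa(x,x')\le e^{-L|x-x'|^2/4}$, and $L\ge p/n\ge N^{1-o(1)}$. With probability $1-O(N^{2-0.45d})$, the training inputs are $N^{-0.45}$-separated. On this event, $\|\Sigma-\mathbb I\|\to0$, and $\sup_x\sum_i\kappa(x,x_i)\le2$ for large $N$. The law of large numbers then gives (C1).

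We have $\int\kappa(x,x_i)\,d\mu\le CL^{-d/2}$. So the Gram matrix of the functions $\kappa(\cdot,x_i)$ in $L^2(\mu)$ has row sums, and hence norm, at most $CL^{-d/2}$. It follows that $1-\bar v\le CNL^{-d/2}\to0$. By Lemma B.2,
$$
\mathbb E\|\bar f\|^2_{L^2(\mu)}\le CL^{-d/2}\,\mathbb E|f_{\hat\vartheta}(X)|^2\le CL^{-d/2}Nh\le N^{2-d/2+o(1)}\to0 .
$$
Thus $\mathbb E\,\mathcal L(\bar f)\to K\sigma^2/2$, and Theorem B.5(b) completes the proof. ∎

**Corollary C.4 (Kernel predictors are attained).** *Assume the first and last conditions of (C1), with $\gamma>1$. Let $g\in\mathcal T$ be nonzero, with bounded kernel norm $|g(X)|_\Sigma$. For a suitable output scale, some economical learner achieves $\|f_{\hat\vartheta}-g\|_{L^2(\mu)}\to0$ in probability.*

*Proof.* Fix $s$ small enough for Corollary C.2(3). Set $c=|g(X)|_\Sigma/(s\sqrt m)$ and fit the labels $g(x_i)$. Since $w^\intercal\Sigma w\le1$,
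$$
\sup_x|\bar f(x)-g(x)|\le|f_{\hat\vartheta}(X)-g(X)|_\Sigma=o_{\mathbb P}(1).
$$
Since $c\to0$, the first identity of Theorem B.5(b) gives $\mathbb E\|f_{\hat\vartheta}-\bar f\|^2\to0$. ∎

## Appendix D: Proof of the lower bound

Define the whitened training outputs $\mathbf F(\vartheta)=\Sigma^{-1/2}\big(F(x_i,\vartheta,k)\big)_{ik}\in\mathbb R^m$, and put $\tilde y=\Sigma^{-1/2}y/c$. Then
$$
\sqrt m\,R(\vartheta)=|\mathbf F(\vartheta)-\mathbf F(0)-\tilde y|,\qquad|\tilde y|^2/m\to s^2 .
$$

A superscript $G$ indicates that $F$ is replaced by the centered Gaussian field with covariance $\mathcal C$. Explicitly, $\mathbf F^G(\vartheta)=\mathbf G\,\Phi(\vartheta)$, where $\mathbf G$ is an $m\times3^p$ standard Gaussian matrix and
$$
\Phi(\vartheta)=\bigotimes_{j=1}^p\Big(\cos^2\tfrac{\vartheta_j}2,\ \tfrac1{\sqrt2}\sin\vartheta_j,\ \sin^2\tfrac{\vartheta_j}2\Big).
$$
Indeed, $\langle\Phi(\vartheta),\Phi(\vartheta')\rangle=\xi(\vartheta-\vartheta')$. On $[-\pi,\pi]^p$, the elementary bounds $1-u^2\le\cos^2u$ for all $u$, and $\cos^2u\le e^{-u^2}$ for $|u|\le\pi/2$, give
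$$
|\Phi(\vartheta)-\Phi(\vartheta')|^2\le\tfrac12|\vartheta-\vartheta'|^2,\qquad\tfrac12|\vartheta|^2\le\tau(\vartheta). \tag{D1}
$$

Call a family of linear combinations of the $F_a$, with inputs in $X$, *tame* if the $\ell^1$ norms of their coefficients are uniformly $2^{o(n)}$. By (C1), the quantities $\langle u,\mathbf F(\vartheta)\rangle$ with $|u|=1$ are tame. The next lemma follows the smoothing method of Ref. [24].

**Lemma D.1 (Gaussian comparison).** *Let $Y$ be a finite tame family.*

*(a) If $\Psi$ is smooth, with bounded first and second derivatives, then*
$$
|\mathbb E\Psi(Y)-\mathbb E\Psi(Y^G)|\le2^{o(n)}D^{-1/2}\sup\sum_{i,j}|\partial_i\partial_j\Psi| .
$$

*(b) Let $Z=\min_{i\in I}\max_{j\in J}(Y_{ij}+c_{ij})$, with deterministic $c_{ij}$ and $\log(|I||J|)\le2^{o(n)}$. Then $\mathbb E\chi(Z)-\mathbb E\chi(Z^G)\to0$ for every fixed smooth $\chi$ with bounded first and second derivatives.*

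*Proof.* (a) Take $Y$ and $Y^G$ independent, and put $Y(u)=\sqrt u\,Y+\sqrt{1-u}\,Y^G$. Lemma B.1 and Gaussian integration by parts give
$$
\frac d{du}\mathbb E\Psi(Y(u))=\frac12\sum_{i,j}\mathbb E\Big[\big(\Gamma(Y_i,Y_j)-\operatorname{Cov}(Y_i^G,Y_j^G)\big)\,\partial_i\partial_j\Psi(Y(u))\Big].
$$
All the differences in parentheses are at most $2^{o(n)}\Delta_X$. Apply Lemma B.2.

(b) Replace $Z$ by
$$
-\beta^{-1}\log\sum_i\Big(\sum_je^{\beta(Y_{ij}+c_{ij})}\Big)^{-1}.
$$
This changes it by at most $\beta^{-1}\log(|I||J|)$. The absolute first derivatives of this function sum to $1$, and its absolute second derivatives sum to at most $4\beta$. Apply (a) with $\beta=D^{1/4}$. ∎

**Remark (Continuous index sets).** We apply (b) to extrema over bounded subsets of $\mathbb R^p$ and over the unit sphere of $\mathbb R^m$. These sets have $D^{-2}$-nets of log-cardinality $2^{o(n)}$. Both fields are trigonometric polynomials of degree one in each parameter, so each partial derivative is bounded by the supremum of the field. That supremum is at most $\sqrt D$ for the circuit. For the Gaussian field it has mean $2^{o(n)}$, by (D1) and the Sudakov–Fernique inequality [26]. The discretization error therefore tends to zero in probability.

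We also need Gordon's inequality in the following form.

**Lemma D.2 ([25, Theorem 3]).** *Let $\mathcal U,\mathcal V$ be compact and $\varphi$ continuous. Let $\mathbf G,\mathbf g,\mathbf g'$ have independent standard Gaussian entries. For every real $a$,*
$$
\mathbb P\Big(\min_{\mathbf v\in\mathcal V}\max_{u\in\mathcal U}\ u^\intercal\mathbf G\mathbf v+\varphi(\mathbf v,u)<a\Big)\le2\,\mathbb P\Big(\min_{\mathbf v\in\mathcal V}\max_{u\in\mathcal U}\ |\mathbf v|\,\mathbf g^\intercal u+|u|\,\mathbf g'^\intercal\mathbf v+\varphi(\mathbf v,u)\le a\Big).
$$

*Proof of Theorem C.1(a).* The Gaussian part of the argument is the analogue, on the parameter torus, of the spherical bound in [21, Proposition 3.2]. Consider
$$
Z=\min_{\tau(\vartheta)\le T}\ \max_{|u|=1}\Big(m^{-1/2}\big\langle u,\mathbf F(\vartheta)-\mathbf F(0)-\tilde y\big\rangle-r(\tau(\vartheta))\Big).
$$
On this range, $r(\tau(\vartheta))$ is a uniformly continuous function of the Lipschitz quantity $\xi(\vartheta)$. By Lemma D.1(b) and the remark, it suffices to show that $\mathbb P(Z^G<-\eta)\to0$ for every $\eta>0$.

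Apply Lemma D.2 with $\mathbf v=\Phi(\vartheta)-\Phi(0)$. Here $|\mathbf v|^2=\Omega(\tau)$, so $\tau$ is a continuous function of $\mathbf v$. After maximizing over $u$, the auxiliary problem is
$$
\min_{\tau\le T}\Big(m^{-1/2}\big|\,|\mathbf v|\,\mathbf g-\tilde y\,\big|+m^{-1/2}\,\mathbf g'^\intercal\mathbf v-r(\tau)\Big).
$$
The first term equals $\sqrt{s^2+\Omega(\tau)}+o_{\mathbb P}(1)$, uniformly in $\vartheta$.

For each fixed $t$, (D1) and the Sudakov–Fernique inequality give $\mathbb E\sup_{\tau\le t}(-\mathbf g'^\intercal\mathbf v)\le\sqrt{pt}$. This supremum is $\sqrt2$-Lipschitz in $\mathbf g'$, so its fluctuations are of order one. Using a fine finite grid of values $t\in[0,T]$, we find that the second term is at least $-\sqrt{\gamma\tau}-o_{\mathbb P}(1)$, uniformly in $\vartheta$. By the definition of $r$, the auxiliary minimum is at least $-o_{\mathbb P}(1)$. ∎

## Appendix E: Upper bound

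We use the following cases of a theorem of Montanari and Subag. Our energy is twice theirs.

**Theorem E.1 ([21, Theorem 1 and Eqs. (17)–(24)]).** *Let $\Xi$ be an entire power series with positive coefficients. Let $P:\mathbb R^p\to\mathbb R^m$ have independent centered Gaussian coordinates with covariance $\Xi(\langle z,z'\rangle)$, and let $p/m\to\gamma$. Let $u_*$ minimize $\Xi(u)\Xi'(u)/u$ over $u>0$, and put*
$$
E_0(u)=\Big(\sqrt{\Xi(u)}-\sqrt{\gamma u\,\Xi'(u)}\Big)_+^2 .
$$
*For every $\eta>0$, there is a first-order algorithm, using $O_\eta(1)$ evaluations of $P$ and its Jacobian, that returns a unit vector $z$ with $|P(z)|^2/m\le E_{\rm alg}+\eta$ with probability tending to one.*

*If $u_*\ge1$, then $E_{\rm alg}=E_0(1)$. If $u_*<1$, $\gamma=1$ and $E_0(u_*)>0$, then $E_{\rm alg}=E(1)$, where*
$$
E(u_*)=E_0(u_*),\qquad E'(u)=-\inf_{\rho>0}\Big\{\frac1{\rho\,(1+\Xi'(u)\rho)}+E(u)\,\Xi''(u)\,\rho\Big\}. \tag{E1}
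$$

The circuit is neither Gaussian nor rotation invariant, and its evaluations are noisy. The next lemma removes all three obstacles.

**Lemma E.2 (Reduction).** *Assume (C1), fix $t>0$, and let $E_{\rm alg}$ be the value in Theorem E.1 for*
$$
\Xi(u)=a_0+e^{-t}(e^{tu}-1),\qquad a_0=s^2+(1-e^{-t/2})^2 .
$$
*Then some economical learner has $\tau(\hat\vartheta)\to t$ in probability and $R(\hat\vartheta)^2\le E_{\rm alg}+o_{\mathbb P}(1)$.*

*Proof.* Fix an order $k$ and a tolerance $\eta$. We use the coordinates $z_j=\sqrt2\tan(\vartheta_j/2)$, in which
$$
\tau=2\sum_j\log(1+z_j^2/2),\qquad\Phi=e^{-\tau/2}\bigotimes_j\big(1,\ z_j,\ z_j^2/2\big).
$$
On the set $\mathcal Z=\{z:|z|^2=t,\ |z|_\infty\le p^{-1/4}\}$, we have $\tau\to t$ uniformly.

*Step 1: measuring a Taylor expansion.* For $A\subseteq[p]$ with $|A|\le k$, let
$$
J_A=2^{|A|/2}\Big(\prod_{j\in A}\partial_{\vartheta_j}\Big)\mathbf F(0).
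$$
Together these form a vector $J$ with $q=2^{o(n)}$ entries. By the parameter-shift rule, the entries are tame. The vectors $J_A^G$ are distinct columns of $\mathbf G$, so $J^G$ is standard Gaussian.

One shot estimates $F_a$ with variance at most $D$. With $2^{o(n)}D$ shots, the learner therefore obtains $\hat J$ with $\mathbb E|\hat J-J|\le q^{-2}$. It draws a standard Gaussian vector $\mathbf g$ and sets
$$
J'=\frac{\hat J+\mathbf g/q}{\sqrt{1+q^{-2}}}.
$$
Lemmas B.1 and B.2 give $\mathbb E|J|^2=(1+o(1))q$. Hence $|J'-J|\to0$ in probability.

The law of $J'$ is within $o(1)$ of the standard Gaussian law in total variation. First, replacing $\hat J$ by $J$ costs at most $q\,\mathbb E|\hat J-J|\le1/q$. Second, for a Borel set $B$, the function $\Psi(j)=\mathbb P(j+\mathbf g/q\in B)$ has $\sum|\partial\partial\Psi|\le2q^4$. So Lemma D.1(a) allows us to replace $J$ by $J^G$.

*Step 2: solving a classical surrogate.* Identify each set $A$ with its indicator multi-index. For all other $\alpha\in\mathbb N^p$, let the $J'_\alpha$ be fresh standard Gaussian vectors. Define
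$$
P(z)=\mathbf d+e^{-t/2}\sum_{\alpha\ne0}J'_\alpha\frac{z^\alpha}{\sqrt{\alpha!}},\qquad\mathbf d=(e^{-t/2}-1)J'_\emptyset-\tilde y .
$$
This step depends only on $J'$ and on independent randomness. By Step 1, we may analyze it as if $J'$ were exactly Gaussian. Then $\mathbf d$ is independent of the sum, and $|\mathbf d|^2/m\to a_0$.

The learner draws $\bar{\mathbf d}\sim\mathcal N(0,a_0\mathbb I_m)$ and an orthogonal map $\mathsf Q$ that takes the direction of $\mathbf d$ to that of $\bar{\mathbf d}$. The field
$$
\bar P(z)=\bar{\mathbf d}+\mathsf Q\big(P(\sqrt t\,z)-\mathbf d\big)
$$
has exactly the law required in Theorem E.1. It differs from $\mathsf QP(\sqrt t\,z)$ by a constant vector of norm $o_{\mathbb P}(\sqrt m)$.

The learner runs the algorithm on $\bar P\circ\mathsf O$, where $\mathsf O$ is a Haar-random rotation, and multiplies the output by $\sqrt t\,\mathsf O$ to obtain $\hat z$. Since $\bar P\circ\mathsf O$ is independent of $\mathsf O$, the point $\hat z$ is uniform on the sphere $|z|^2=t$. Thus, with probability tending to one,
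$$
\hat z\in\mathcal Z,\qquad|P(\hat z)|^2/m\le E_{\rm alg}+2\eta .
$$
The learner returns $\hat\vartheta=\vartheta(\hat z)$. The fresh part of $P$ need only be sampled at the queried points, by Gaussian conditioning.

*Step 3: comparing the surrogate with the circuit.* Let $\mathbf H_2$ be the part of $P$ with fresh coefficients, and let
$$
\mathbf H_1(z)=\mathbf F(\vartheta(z))-e^{-t/2}\sum_{|A|\le k}J_Az^A .
$$
For $z\in\mathcal Z$, Cauchy–Schwarz gives
$$
\big|\mathbf F(\vartheta(z))-\mathbf F(0)-\tilde y-P(z)\big|\le|\mathbf H_1(z)|+|\mathbf H_2(z)|+2|J-J'| .
$$

Uniformly on $\mathcal Z$, we have $\sum_{|A|\le k}z^{2A}\to\sum_{j\le k}t^j/j!$. Hence $\mathbf H_1^G$ and $\mathbf H_2$ each have independent centered Gaussian coordinates, with variances tending uniformly to
$$
\delta_k^2=1-e^{-t}\sum_{j\le k}t^j/j! .
$$
Their increments have standard deviation at most $2|z-z'|$. This follows from (D1), from $|d\vartheta_j/dz_j|\le\sqrt2$, and from $2-2e^{\langle z,z'\rangle-t}\le|z-z'|^2$.

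Let $\mathbf H$ be either of these two fields. The process $\langle u,\mathbf H(z)\rangle$, with $|u|=1$ and $z\in\mathcal Z$, has canonical diameter $O(\delta_k)$. Its covering numbers at radius $\rho$ are at most $(C/\rho)^{m+p}$. Dudley's inequality [26] gives
$$
\mathbb E\sup_{\mathcal Z}|\mathbf H|\le C\delta_k\sqrt{m\log(C/\delta_k)},
$$
with $C$ independent of $k$.

For large $k$, both suprema are therefore at most $\eta\sqrt m$ with probability at least $1-\eta$. By Lemma D.1(b), the circuit satisfies $\sup_{\mathcal Z}|\mathbf H_1|\le2\eta\sqrt m$ with probability at least $1-\eta-o(1)$. Letting $\eta\to0$ and $k\to\infty$ sufficiently slowly keeps the learner economical and proves the lemma. ∎

*Proof of Theorem C.1(b).* For the function $\Xi$ of Lemma E.2,
$$
\Xi(1)=s^2+\Omega(t),\qquad\Xi'(1)=t,\qquad\Xi''(1)=t^2 .
$$
The derivative of $\log(\Xi\,\Xi'/u)$ with respect to $\log u$ is $u\Xi'/\Xi+tu-1$. It is increasing, because $\Xi$ has positive coefficients. So $u_*\ge1$ exactly when $t/\Xi(1)+t\le1$, which is (C2). In that case $E_{\rm alg}=E_0(1)=r(t)_+^2$. Lemma E.2 gives the upper bound on $R(\hat\vartheta)$, and part (a) gives the matching lower bound. ∎

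*Proof of Theorem C.1(c).* Freezing surplus parameters at zero reduces the claim to $\gamma=1$. Put $t=\lambda s$. All asymptotics below refer to $s\to0$. In the variable $\theta=tu$,
$$
\Xi=e^{-t}\,(B+e^\theta-1),\qquad B=a_0e^t\sim s^2(1+\lambda^2/4).
$$
The minimizer $\theta_*=tu_*$ solves $\theta e^\theta/(B+e^\theta-1)+\theta=1$. This gives $B=\frac32\theta_*^2+O(\theta_*^3)$, and hence
$$
4\theta_*^2\sim\tfrac83\,(1+\lambda^2/4)\,s^2 .
$$
Since $\lambda^2>8$, the ratio $2\theta_*/t$ tends to a limit smaller than one. In particular, $u_*<1$. The initial energy is
$$
E_0(u_*)=e^{\theta_*-t}\,\theta_*\big((1-\theta_*)^{-1/2}-1\big)^2\sim\theta_*^3/4>0 .
$$

Rescaling $\rho$ by $\Xi'$ turns Eq. (E1) into
$$
\frac{dE}{d\theta}=-e^{\theta-t}\,I\big(Ee^{t-\theta}\big),\qquad I(a)=\inf_{\rho>0}\Big\{\frac1{\rho(1+\rho)}+a\rho\Big\}.
$$
As $a\to0$, we have $I(a)\sim3(a/2)^{2/3}$. So, uniformly while $E>0$,
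$$
\frac d{d\theta}\,(E/2)^{1/3}=-\tfrac12+o(1).
$$
The quantity $(E/2)^{1/3}$ starts at $(\frac12+o(1))\,\theta_*$. It therefore reaches zero at $\theta=(2+o(1))\,\theta_*$, which is smaller than $t$ for small $s$. It then stays at zero, because $I(0)=0$. Thus $E_{\rm alg}=0$, and Lemma E.2 completes the proof. ∎
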